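\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ccone}{\overline{cone}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sdim}{sdim}
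\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\title{Higher Order Geometric Duality for Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric duality theory of linear vector optimization, the dimensions of corresponding faces are complementary. We prove an exact dimension formula for every pair of corresponding faces of every convex problem. For semialgebraic and, more generally, tame problems, the correction term is a finite sum of ranks of indicatrices, and the primal indicatrix of order $p$ is polar to the dual one of order $p/(p-1)$. No differentiability hypothesis is needed. For convex analytic data, a compact feasible set and a polyhedral ordering cone, the orders that occur are exactly the positive even integers.
\end{abstract}

\section{Introduction}

Geometric duality was introduced by Heyde and L\"ohne \cite{HL} for multiple objective linear programs. It pairs the weakly minimal faces $F$ of the primal image $\P\subseteq\R^q$ with the maximal faces $F^*$ of a dual image $\D$. The pairing reverses inclusions and satisfies
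\begin{equation}\label{eq:lin}
\dim F+\dim F^*=q-1 .
\end{equation}
Heyde \cite{Heyde} carried the theory over to convex problems, where it underlies the dual algorithms of \cite{LRU,ATU}. His main theorem has three parts. The pairing always exists for exposed faces. The second-order indicatrices of $\P$ and $\D$ are polar if the function describing $\P$ is twice epi-differentiable. Finally, \eqref{eq:lin} holds if $\P$ is polyhedral.

The first part cannot be extended to all faces, since the full face lattices of polar bodies need not be anti-isomorphic \cite{Weis}. The other two parts leave a gap. For non-polyhedral sets \eqref{eq:lin} becomes an inequality, and the second-order indicatrix does not account for the missing dimensions, not even for the epigraph of $x^4$. The direction-free theory of Ararat, Tekg\"ul and Ulus \cite[Theorem 4.4, Remark 4.5]{ATU} retains the hypothesis of twice epi-differentiability. Curvature relations between general polar bodies are known almost everywhere \cite{Hug}. For semialgebraic sets, Plaumann, Sinn and Wesner \cite[Theorem 2.15]{PSW} compute face dimensions from projective duality, but only on the biregular locus. Ma and Sun \cite{MS} recently showed that the sets of face dimensions of a body and of its polar can be prescribed independently. We know of no earlier replacement for \eqref{eq:lin} that holds at every face.

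This article strengthens the second and third parts of Heyde's theorem. We define indicatrices $\Ind^p$ of every order $p\in(1,\infty)$ and a curvature mass $\mu$, which is an average duality gap integrated over all scales. For \emph{every} convex problem and every pair of corresponding faces we prove
\[
\dim F+\dim F^*+\mu=q-1 .
\]
Suppose that $\P$ is tame, as it is for all semialgebraic problems and hence for all semidefinite ones. Then the indicatrices of conjugate orders are polar, and at every face
\[
\dim F+\dim F^*+\sum_{1<p<\infty}\rank\Ind^p=q-1 ,
\]
with finitely many nonzero terms. The reason is that the nontrivial indicatrices form a chain, in which the recession cone of each member is the closed conic hull of the next. There is no further restriction on such a chain. For convex analytic data, with a compact feasible set and a polyhedral ordering cone, the orders are even integers and the cones are polyhedral, and all such orders and cones occur. Theorem \ref{thm:main} collects these statements.

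Several ingredients come from earlier work. We measure cones by the statistical dimension of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. Polarity at a single order follows from the continuity of conjugation, as it does for $p=2$ in \cite{Seeger} and \cite[Theorems 11.34 and 13.21]{RW}. The new point is how the different orders fit together. Conjugate exponents of contact appear in Crampon's work \cite[Section 6.1]{Crampon} on strictly convex $C^1$ domains. Even orders appear in Schulz's normal form \cite{Schulz} for a single smooth convex function of finite type. Our chains are a convex analogue of the classical complete quadrics.

Section \ref{sect:prelim} recalls the tools. Section \ref{sect:epi} proves the general dimension formula for a convex function and its conjugate, and Section \ref{sect:higher} treats the indicatrices. Section \ref{sect:vo} turns to vector optimization, analyzes problems with analytic data and concludes with the main theorem.

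\section{Preliminaries}\label{sect:prelim}

\subsection{Convex Analysis}

For $A\subseteq\R^n$ we write $A^\circ=\{\eta\mid \forall\xi\in A:\scp{\xi,\eta}\le1\}$ for the polar, $\gamma_A$ for the gauge, $\delta_A$ for the indicator function and $\ccone A$ for the closed conic hull. If $A$ is closed and convex and contains $0$, then its recession cone is $\rec A=\{\gamma_A=0\}$, and \cite[Theorem 14.6]{Rock} gives
\begin{equation}\label{eq:polarcones}
\rec(A^\circ)=(\ccone A)^\circ,\qquad \ccone(A^\circ)=(\rec A)^\circ .
\end{equation}

Let $\G$ be the class of closed convex functions $g:\R^n\to[0,\infty]$ with $g(0)=0$. It is invariant under conjugation. The Moreau envelope of $g\in\G$ is
\[
e_g(z):=\min_\xi\big(g(\xi)+\tfrac12\norm{z-\xi}^2\big).
\]
By Moreau's theorem \cite[Theorem 31.5]{Rock}, $e_g(z)+e_{g^*}(z)=\frac12\norm z^2$. Moreover, $z$ has a unique decomposition $z=\xi_g(z)+\eta_g(z)$ with $\eta_g(z)\in\partial g(\xi_g(z))$, and $\xi_g(z)$ is the minimizer above. Since $0\in\partial g(0)$, we have $\scp{\xi_g(z),\eta_g(z)}\ge0$.

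\subsection{Epi-convergence}

The lower and upper epi-limits of a family $(g_t)$ as $t\searrow0$ have the values
\begin{equation}\label{eq:epilim}
\sup_{\rho>0}\,\liminf_{t\searrow0}\inf_{\norm{\xi'-\xi}\le\rho}g_t(\xi')
\quad\text{and}\quad
\sup_{\rho>0}\,\limsup_{t\searrow0}\inf_{\norm{\xi'-\xi}\le\rho}g_t(\xi')
\end{equation}
at $\xi$. Both are closed functions, and the family epi-converges if they agree. We use the following facts from \cite[7.4, 7.6, 7.17, 7.37, 11.34]{RW}. Every sequence in $\G$ has a subsequence that epi-converges to a member of $\G$. A monotone sequence in $\G$ epi-converges to the closure of its pointwise limit. If $g_i$ epi-converges to $g$ in $\G$, then $g_i^*$ epi-converges to $g^*$ and $e_{g_i}\to e_g$ pointwise.

\subsection{Tame Sets}

We call a set or function \emph{tame} if it is definable in a polynomially bounded o-minimal expansion of the real field \cite{DM}. The main examples of such structures are the semialgebraic sets and the globally subanalytic sets. Closures, projections, infima and conjugates of definable objects are definable in the same structure.

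\begin{theorem}[Miller {\cite[Proposition 5.2]{Miller}}]\label{thm:miller}
Let $\varphi:B\times(0,\infty)\to\R$ be tame, where $B\subseteq\R^N$. There is a finite set $\Lambda\subseteq\R$ such that for each $b\in B$ either $\varphi(b,t)=0$ for all small $t$, or $t^{-\alpha}\varphi(b,t)$ has a finite nonzero limit as $t\searrow0$ for some $\alpha\in\Lambda$. If $\varphi$ is globally subanalytic, one can take $\Lambda\subseteq\mathbb Q$.
\end{theorem}

We also use the curve selection lemma \cite{Loj}. It says that each point in the closure of a semianalytic set is the value at $\tau=0$ of a real analytic arc that lies in the set for small $\tau>0$.

\section{Dimension Formula for Epigraphs}\label{sect:epi}

In this section and the next, $f$ is a proper closed convex function on $\R^n$, and $K=\{0\}\times[0,\infty)\subseteq\R^n\times\R$. By \cite[Theorem 3.3]{Heyde},
\[
\Psi(F^*):=\bigcap_{(u,f^*(u))\in F^*}\{(x,f(x))\mid u\in\partial f(x)\}
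\]
is an inclusion-reversing bijection from the $K$-minimal exposed faces of $\epi f^*$ onto those of $\epi f$. Its inverse is obtained by exchanging $f$ and $f^*$. If $F=\Psi(F^*)$, $(x,f(x))\in\ri F$ and $(u,f^*(u))\in\ri F^*$, we call $(x,u)$ an \emph{interior pair} for $F$ and $F^*$.

Given any $x$ and $u\in\partial f(x)$, put
\[
h(\xi)=h_{x,u}(\xi):=f(x+\xi)-f(x)-\scp{u,\xi}.
\]
Then $h\in\G$ and $h^*(\eta)=f^*(u+\eta)-f^*(u)-\scp{x,\eta}$. The zero sets of these functions are $\partial f^*(u)-x$ and $\partial f(x)-u$. We write
\[
L:=\ccone\{h=0\},\qquad L^*:=\ccone\{h^*=0\}.
\]

\begin{lemma}\label{lem:interior}
For an interior pair, $L$ and $L^*$ are linear subspaces of dimensions $\dim F$ and $\dim F^*$.
\end{lemma}
\begin{proof}
Every $x'\in\partial f^*(u)$ defines a hyperplane supporting $\epi f^*$ at a relative interior point of $F^*$. This hyperplane contains $F^*$. Hence $F=\{(x',f(x'))\mid x'\in\partial f^*(u)\}$. As $F$ lies in a nonvertical hyperplane, $\partial f^*(u)$ has dimension $\dim F$ and contains $x$ in its relative interior. The argument for $L^*$ is symmetric.
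\end{proof}

Let $Z$ be a standard Gaussian vector in $\R^n$. For $g\in\G$ we define
\[
\sdim g:=n-2\,\E\, e_g(Z),\qquad \kappa(g):=2\,\E\scp{\xi_g(Z),\eta_g(Z)}\ge0 .
\]
Moreau's theorem yields
\begin{equation}\label{eq:compl}
\sdim g+\sdim g^*=n,\qquad \kappa(g)=\kappa(g^*).
\end{equation}
By dominated convergence, $\sdim$ is continuous under epi-convergence. For a closed convex cone $M$, the number
\[
\sdim M:=\sdim\delta_M=n-\E\dist(Z,M)^2
\]
is the statistical dimension of \cite{ALMT}. It increases strictly with $M$, equals $\dim M$ for subspaces, and satisfies $\sdim M+\sdim M^\circ=n$.

\begin{lemma}\label{lem:mono}
For $g\in\G$ and $0<a<b$,
\[
\int_a^b\kappa\big(g(t\,\cdot)\big)\frac{dt}t=\sdim g(a\,\cdot)-\sdim g(b\,\cdot).
\]
\end{lemma}
\begin{proof}
Fix $z$ and put $Q(w,t):=\frac12\norm{z-w/t}^2$. Then
\[
\varphi(t):=e_{g(t\cdot)}(z)=\min_w\big(g(w)+Q(w,t)\big).
\]
The minimizer $w(t)$ is unique and locally bounded in $t$. By lower semicontinuity of $g$ it is therefore continuous in $t$. Comparing minimizers gives
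\[
Q(w(t'),t')-Q(w(t'),t)\le\varphi(t')-\varphi(t)\le Q(w(t),t')-Q(w(t),t).
\]
So $\varphi$ is continuously differentiable, with $\varphi'(t)=\scp{z-w(t)/t,\,w(t)/t}/t$. Here $w(t)/t=\xi_{g(t\cdot)}(z)$. Integrate over $[a,b]$, take expectations and apply Tonelli's theorem.
\end{proof}

\begin{definition}
The \emph{curvature mass} of $f$ at $x$ relative to $u\in\partial f(x)$ is
\[
\mu(x|u):=\lim_{r\searrow0}\,\lim_{\varepsilon\searrow0}\int_{\varepsilon/r}^{r}\kappa_\varepsilon(t)\frac{dt}t,
\qquad\text{where }\kappa_\varepsilon(t):=\kappa\big(h(t\,\cdot)/\varepsilon\big).
\]
\end{definition}

Explicitly, let $(x',u')$ be the unique point of the graph of $\partial f$ with $(x'-x)/t+t(u'-u)/\varepsilon=Z$. Then
\begin{equation}\label{eq:gap}
\kappa_\varepsilon(t)=\frac2\varepsilon\,\E\scp{x'-x,u'-u}.
\end{equation}
If $f$ is quadratic and its Hessian has eigenvalues $\lambda_i$, then $\kappa_\varepsilon(t)=\sum_i2s_i/(1+s_i)^2$ with $s_i=\lambda_it^2/\varepsilon$. In this case every nonzero eigenvalue contributes mass one, located at $t\approx\sqrt\varepsilon$.

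\begin{theorem}\label{thm:mass}
For all $x$ and $u\in\partial f(x)$ the limits defining $\mu(x|u)$ exist, and
\[
\sdim L+\sdim L^*+\mu(x|u)=n .
\]
For an interior pair this reads $\dim F+\dim F^*+\mu(x|u)=n$.
\end{theorem}
\begin{proof}
The conjugate of $h(t\,\cdot)/\varepsilon$ is $h^*(\frac\varepsilon t\,\cdot)/\varepsilon$. For $\varepsilon<r^2$, Lemma \ref{lem:mono} and \eqref{eq:compl} therefore give
\[
\int_{\varepsilon/r}^{r}\kappa_\varepsilon(t)\frac{dt}t
=n-\sdim\big(h^*(r\,\cdot)/\varepsilon\big)-\sdim\big(h(r\,\cdot)/\varepsilon\big).
\]
As $\varepsilon\searrow0$, the function $h(r\,\cdot)/\varepsilon$ increases to the indicator of $r^{-1}\{h=0\}$. As $r\searrow0$, these indicators decrease and epi-converge to $\delta_L$. The same holds for $h^*$ and $L^*$. Continuity of $\sdim$ and Lemma \ref{lem:interior} finish the proof.
\end{proof}

\section{Higher Order Theory}\label{sect:higher}

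We now ask at which scales the curvature mass is located. Second-order information does not suffice to answer this.

\begin{example}
Let $f(x)=x^4$ on $\R$ and $x=u=0$. Both faces are points, so $\mu(0|0)=1$. The second-order indicatrices of $f$ and $f^*$ are $\R$ and $\{0\}$. They are the same as for the zero function, whose curvature mass is $0$.
\end{example}

\subsection{Indicatrices of Arbitrary Order}

Let $1<p<\infty$ and $p^*:=p/(p-1)$.

\begin{definition}
For $u\in\partial f(x)$, let $d^pf(x|u)$ and $\bar d^pf(x|u)$ be the lower and upper epi-limits of $p\,t^{-p}h(t\,\cdot)$ as $t\searrow0$. If they agree, $f$ is \emph{epi-differentiable of order $p$} at $x$ relative to $u$. The \emph{indicatrix} and the \emph{inner indicatrix} of order $p$ are
\[
\Ind^pf(x|u):=\{d^pf(x|u)\le1\},\qquad \ind^pf(x|u):=\{\bar d^pf(x|u)\le1\}.
\]
\end{definition}

The set $\Ind^2f(x|u)$ is the indicatrix used in \cite{Heyde}. We omit the argument $(x|u)$ for $f$, and $(u|x)$ for $f^*$, when it is fixed. Both epi-limits are nonnegative, vanish at $0$ and are positively homogeneous of degree $p$. Hence they are the $p$-th powers of the gauges of the two indicatrices. The set $\ind^pf$ is closed and convex, and it is contained in $\Ind^pf$.

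\begin{proposition}\label{prop:polar}
We always have
\[
\ind^{p^*}f^*=(\Ind^pf)^\circ,\qquad \ind^pf=(\Ind^{p^*}f^*)^\circ .
\]
The identity $\Ind^{p^*}f^*=(\Ind^pf)^\circ$ holds if and only if $f$ is epi-differentiable of order $p$ at $x$ relative to $u$.
\end{proposition}
\begin{proof}
The conjugate of $g_t:=t^{-p}h(t\,\cdot)$ is $s^{-p^*}h^*(s\,\cdot)$ with $s=t^{p-1}$. Let $\mathcal L$ be the set of epi-limits of sequences $g_{t_i}$ with $t_i\searrow0$. By \eqref{eq:epilim} and compactness of $\G$, the lower and upper epi-limits of $(g_t)$ are the pointwise infimum and supremum of $\mathcal L$. The corresponding set for $(g_t^*)$ is $\{g^*\mid g\in\mathcal L\}$. Thus
\[
\tfrac1{p^*}\bar d^{p^*}f^*=\sup_{g\in\mathcal L}g^*=\Big(\inf_{g\in\mathcal L}g\Big)^*=\big(\tfrac1pd^pf\big)^* .
\]
With $A=\Ind^pf$, the value of the right side at $\eta$ is
\[
\sup_{\tau>0,\ a\in A}\big(\tau\scp{a,\eta}-\tau^p/p\big)=\gamma_{A^\circ}(\eta)^{p^*}/p^* .
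\]
This proves the first identity, and the second is symmetric. Consequently $\Ind^{p^*}f^*=(\Ind^pf)^\circ$ holds exactly when $(g_t^*)$ epi-converges, that is, when $(g_t)$ does.
\end{proof}

\begin{definition}
The \emph{rank} of a closed convex set $A$ containing $0$ is
\[
\rank A:=\sdim(\ccone A)-\sdim(\rec A).
\]
An order $p$ is \emph{critical} at $(x,u)$ if $\rank\ind^pf(x|u)>0$.
\end{definition}

The rank vanishes exactly for cones, and $\rank A^\circ=\rank A$ by \eqref{eq:polarcones}. For a positive semidefinite matrix $Q$, the rank of $\{\xi\mid\scp{Q\xi,\xi}\le1\}$ is the rank of $Q$. Fractional ranks record one-sided behavior. For instance, the function equal to $x^2$ for $x\ge0$ and to $x^4$ for $x\le0$ has the critical orders $2$ and $4$ at the origin, each with rank $\frac12$.

\begin{proposition}\label{prop:ranks}
(i) For $1<p<p'$ we have $\Ind^{p'}f\subseteq\{d^pf=0\}$, $\Ind^pf\subseteq(L^*)^\circ$ and
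\[
L\subseteq\rec\ind^{p'}f\subseteq\ccone\ind^{p'}f\subseteq\rec\ind^pf .
\]
Moreover, $\sum_p\rank\ind^pf\le\mu(x|u)$.

(ii) The cones $\rec\ind^pf(x|u)$ and $\ccone\ind^pf(x|u)$ are the same for all interior pairs $(x,u)$ of given faces $F$ and $F^*$.

(iii) If $f$ is epi-differentiable of order $p$ at $x$ relative to $u$, then
\[
\rank\Ind^pf=\lim_{R\to\infty}\,\lim_{\varepsilon\searrow0}\int_{\varepsilon^{1/p}/R}^{R\varepsilon^{1/p}}\kappa_\varepsilon(t)\frac{dt}t .
\]
\end{proposition}
\begin{proof}
(i) By \eqref{eq:epilim}, $d^pf$ vanishes wherever $d^{p'}f$ is finite, and likewise for the upper limits. Every $\bar d^pf$ vanishes on $\{h=0\}$ and hence on $L$. If $h^*(\eta)=0$, then $h\ge\scp{\eta,\cdot}$, so $d^pf(\xi)=\infty$ whenever $\scp{\eta,\xi}>0$. This proves the inclusions. They bound every finite sum of ranks by $\sdim(L^*)^\circ-\sdim L$, which is $\mu(x|u)$ by Theorem \ref{thm:mass}.

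(ii) Let $(x,u)$ and $(x',u)$ be interior pairs. Write $x'=\lambda x+(1-\lambda)x''$ with $\lambda\in(0,1)$ and $(x'',f(x''))\in F$. Convexity gives $h_{x',u}(\lambda\xi)\le\lambda h_{x,u}(\xi)$. Hence
\[
\lambda^{1/p^*}\Ind^pf(x|u)\subseteq\Ind^pf(x'|u),
\]
and the same holds for $\ind^p$. Exchanging $x$ and $x'$, we see that each of the two sets contains a positive multiple of the other. To vary $u$, apply this to $\Ind^{p^*}f^*$ and take polars.

(iii) Put $g:=\frac1pd^pf$. By Lemma \ref{lem:mono} the inner limit equals $\sdim(R^{-p}g)-\sdim(R^pg)$. As $R\to\infty$, these two functions epi-converge monotonically to the indicators of $\ccone\Ind^pf$ and $\rec\Ind^pf$.
\end{proof}

The inequality in (i) can be strict, because the mass can spread over a continuum of orders.

\begin{example}\label{ex:diffuse}
Let $n_\theta=(\cos\theta,\sin\theta)$ and
\[
f(x)=\norm x^4+\max_{0\le\theta\le\pi/2}\max\{\scp{x,n_\theta},0\}^{2+\theta},\qquad x\in\R^2 .
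\]
At $x=u=0$ both faces are points, so $\mu=2$. We have $d^2f(\xi)=2\max\{\xi_1,0\}^2$, which gives rank $\frac12$. The indicatrix of order $4$ is a quarter disc and has rank $1$. For $2<p<4$ consider the cone
\[
M(p)=\{\xi\mid\scp{\xi,n_\theta}\le0\text{ for }0\le\theta\le\min\{p-2,\pi/2\}\}.
\]
If $\xi\notin M(p)$, then $\scp{\xi,n_\theta}>0$ for some $\theta\in[0,\pi/2]$ with $\theta<p-2$, so $d^pf(\xi)=\infty$. If $\xi$ is interior to $M(p)$, then $f(t\xi)=o(t^p)$. Hence both indicatrices equal $M(p)$. For $p<2$ they equal $\R^2$, and for $p>4$ they equal $\{0\}$. The ranks therefore add up to $\frac32$, although $f$ is epi-differentiable of every order at this pair.
\end{example}

\subsection{Tame Convex Functions}

For tame functions no mass is lost between the critical orders.

\begin{definition}
A \emph{chain} consists of orders $1<p_1<\dots<p_s<\infty$, where $s\ge0$, closed convex cones $M_0\supsetneq\dots\supsetneq M_s$, and closed convex sets $A_1,\dots,A_s$ containing $0$, such that
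\[
\ccone A_j=M_{j-1},\qquad\rec A_j=M_j\qquad(j=1,\dots,s).
\]
Put $p_0:=1$ and $p_{s+1}:=\infty$. We say that $f$ \emph{has this chain} at $(x,u)$ if it is epi-differentiable of every order there and
\begin{gather*}
M_0=(L^*)^\circ,\qquad M_s=L,\\
\Ind^{p_j}f=A_j\quad(1\le j\le s),\qquad
\Ind^pf=M_j\quad(0\le j\le s,\ p_j<p<p_{j+1}).
\end{gather*}
\end{definition}

In this case, by Proposition \ref{prop:polar}, $f^*$ has at $(u,x)$ the chain formed by $p_j^*$, $M_j^\circ$ and $A_j^\circ$ in reverse order.

\begin{theorem}\label{thm:tame}
If $f$ is tame, then it has a chain at every $(x,u)$ with $u\in\partial f(x)$, and
\[
\mu(x|u)=\sum_p\rank\Ind^pf(x|u).
\]
The critical orders at all pairs belong to one finite set. They are rational if $f$ is globally subanalytic.
\end{theorem}
\begin{proof}
(a) Apply Theorem \ref{thm:miller} to
\[
\varphi(x,u,\xi,\rho;t):=\min\Big\{1,\ \min_{\norm{\xi'-\xi}\le\rho}h_{x,u}(t\xi')\Big\}.
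\]
This gives a finite set $\Lambda$ and, for each $(x,u,\xi,\rho)$, an exponent in $\Lambda\cup\{\infty\}$. The exponent $\infty$ means that $\varphi$ vanishes for small $t$. In particular, $t^{-p}\varphi$ has a limit in $[0,\infty]$ for every $p$. By \eqref{eq:epilim}, $f$ is epi-differentiable of every order.

(b) Fix $(x,u)$. The exponent is nondecreasing in $\rho$ and takes finitely many values. So it has a constant value $\ord(\xi)$ for small $\rho$. By \eqref{eq:epilim}, $d^pf(\xi)$ is zero if $p<\ord(\xi)$, nonzero if $p=\ord(\xi)$, and infinite if $p>\ord(\xi)$. Therefore
\[
\rec\Ind^pf=\{\ord>p\}\text{ for all }p,\qquad \Ind^pf=\{\ord>p\}\text{ for }p\notin\Lambda .
\]
Thus the critical orders lie in $\Lambda$, and
\begin{equation}\label{eq:right}
\Ind^{p'}f=\rec\Ind^pf\quad\text{for all $p'>p$ close to $p$}.
\end{equation}

(c) The conjugate $f^*$ is tame as well. Apply \eqref{eq:right} to $f^*$ and $p^*$, and take polars. Proposition \ref{prop:polar} and \eqref{eq:polarcones} yield
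\begin{equation}\label{eq:left}
\Ind^{p'}f=\ccone\Ind^pf\quad\text{for all $p'<p$ close to $p$}.
\end{equation}
By \eqref{eq:right} and \eqref{eq:left}, the map $p\mapsto\Ind^pf$ is locally constant at noncritical orders, and it has the required one-sided values at the critical ones.

(d) For large $p$ we have $\Ind^pf=\{\ord=\infty\}$. If $\ord(\xi)=\infty$, then every ball around $\xi$ contains some $\xi'$ with $h(t\xi')=0$ for a $t>0$. So $\xi\in L$. With Proposition \ref{prop:ranks}(i) this gives $M_s=L$. The same statement for $f^*$ gives $M_0=(L^*)^\circ$ by polarity. The ranks add up to $\sdim M_0-\sdim M_s$, which is $\mu(x|u)$ by Theorem \ref{thm:mass}.
\end{proof}

The indicatrices at a pair satisfy no further relations.

\begin{proposition}\label{prop:realize}
Every chain is the chain at $(0,0)$ of a finite convex function. The function can be taken semialgebraic if the sets of the chain are semialgebraic and its orders are rational.
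\end{proposition}
\begin{proof}
Choose rational numbers $r_j\in(p_{j-1},p_j)$. Put $g_j:=\gamma_{A_j}^{p_j}/p_j$ and
\[
h_j(\xi):=\min_\zeta\big(g_j(\zeta)+\norm{\xi-\zeta}^{r_j}\big),\qquad f:=\dist(\cdot,M_0)+\sum_{j=1}^sh_j .
\]
The zero set of $h_j$ is $M_j$, so $L=M_s$. Since $0\le h_j\le\norm{\cdot}^{r_j}$, the set $\partial f(0)$ is the intersection of $M_0^\circ$ with the unit ball. Hence $L^*=M_0^\circ$.

Fix $j$ and consider the summands of $t^{-p_j}f(t\,\cdot)$. The summand with index $j$ is
\[
\min_\zeta\big(g_j(\zeta)+t^{r_j-p_j}\norm{\xi-\zeta}^{r_j}\big),
\]
which increases to $g_j(\xi)$ as $t\searrow0$. So the lower epi-limit of the sum is at least $g_j$. The distance term and the summands with index $i<j$ vanish on $M_{j-1}\supseteq\dom g_j$. Those with $i>j$ are at most $t^{r_i-p_j}\norm\xi^{r_i}$ and tend to $0$. So the upper epi-limit is at most $g_j$, and both indicatrices of order $p_j$ equal $A_j$. For $0\le j\le s$ and $p_j<p<p_{j+1}$, Proposition \ref{prop:ranks}(i) now gives $M_j\subseteq\ind^pf\subseteq\Ind^pf\subseteq M_j$.
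\end{proof}

\section{Application to Vector Optimization}\label{sect:vo}

We adopt the setting of \cite[Section 5]{Heyde}. The ordering cone $C\subseteq\R^q$ is closed and convex and is not a subspace. The feasible set $\X\subseteq\R^m$ is nonempty and convex, the objective $\Gamma:\R^m\to\R^q$ is $C$-convex, and $\P:=\cl(\Gamma[\X]+C)$. Fix a nonsingular matrix $T$ whose last column $k$ lies in $\ri C$. Then $\P=T[\epi f]$ for a closed convex function $f$ on $\R^n$, where $n=q-1$. We assume that $f$ is proper, since otherwise $\P$ has no relatively minimal point.

The dual image is $\D=-\epi f^*$. With $C^+$ the dual cone and $w(u):=T^{-T}(-u,1)$, it is shown in \cite{Heyde} that
\begin{equation}\label{eq:conj}
f^*(u)=-\inf_{x\in\X}\scp{w(u),\Gamma(x)}\ \text{ if }w(u)\in C^+,\qquad f^*(u)=\infty\ \text{ otherwise}.
\end{equation}
The coupling function $\psi(y,v):=(v_1,\dots,v_{q-1},1)T^{-1}y-v_q$ is nonnegative on $\P\times\D$. Heyde's duality map
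\[
\widehat\Psi(F^*):=\{y\in\P\mid\forall v\in F^*:\psi(y,v)=0\}=T[\Psi(-F^*)]
\]
is an inclusion-reversing bijection from the $K$-maximal exposed faces of $\D$ onto the relatively $C$-minimal exposed faces of $\P$.

For $(y,v)\in\P\times\D$, the equation $\psi(y,v)=0$ means that $y=T(z,f(z))$ and $v=-(u,f^*(u))$ with $u\in\partial f(z)$. For such a \emph{complementary pair} we set
\[
\Ind^p_\P(y|v):=\Ind^pf(z|u),\quad \Ind^p_\D(v|y):=\Ind^pf^*(u|z),\quad \mu(y|v):=\mu(z|u).
\]
Inner indicatrices and chains are transferred in the same way. For $p=2$ we recover the indicatrices of $\P$ and $\D$ from \cite{Heyde}. If $(y',v')$ is a second complementary pair, then
\[
\scp{z'-z,u'-u}=\psi(y',v)+\psi(y,v').
\]
So the density \eqref{eq:gap} is a normalized mean of duality gaps.

\subsection{Problems with Analytic Data}

We now determine the orders and cones that can occur under the following assumption.
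\begin{itemize}
\item[(A)] The cone $C=\{c\mid\scp{a_i,c}\ge0,\ i\in I\}$ is polyhedral, with $I$ finite. The map $\Gamma$ is real analytic. The set $\X=\{x\mid g_1(x)\le0,\dots,g_l(x)\le0\}$ is compact, and the $g_j:\R^m\to\R$ are convex and real analytic.
\end{itemize}
No constraint qualification is imposed. Under (A), the set $\P=\Gamma[\X]+C$ is globally subanalytic, so Theorem \ref{thm:tame} applies. The function $f$ need not be smooth. The next lemma splits an estimate along an arc into estimates along lines.

\begin{lemma}\label{lem:split}
Let $H:\R^N\to[0,\infty)$ be convex and real analytic with $H(0)=0$. Let $\zeta(\tau)=\sum_{j=1}^\nu\tau^{\alpha_j}(1+o(1))\zeta_j$ as $\tau\searrow0$, where $0<\alpha_1<\dots<\alpha_\nu$. If $H(\zeta(\tau))=O(\tau^\beta)$ for some $\beta>0$, then $H(\tau^{\alpha_j}\zeta_j)=O(\tau^\beta)$ for each $j$.
\end{lemma}
\begin{proof}
Choose an integer $d$ with $d\alpha_1\ge\beta$, and let $R\ge1$. For $\norm\zeta\le1$, the function $s\mapsto H(s\zeta)$ differs on $[-R,R]$ from its Taylor polynomial of degree $d-1$ by $O(\norm\zeta^d)$. On $[0,1]$ it takes values between $0$ and $H(\zeta)$. All norms on the polynomials of degree less than $d$ are equivalent, so
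\begin{equation}\label{eq:sym}
H(s\zeta)\le c_R\big(H(\zeta)+\norm\zeta^d\big)\qquad(|s|\le R,\ \norm\zeta\le1).
\end{equation}
For $i=1,\dots,\nu$ we have $\zeta(2^{-i}\tau)=\sum_j(2^{-i\alpha_j}+o(1))\tau^{\alpha_j}\zeta_j$. The matrix $(2^{-i\alpha_j})$ is of Vandermonde type and hence invertible. Therefore $\tau^{\alpha_j}\zeta_j=\sum_ic_{ji}(\tau)\zeta(2^{-i}\tau)$ with coefficients that stay bounded as $\tau\searrow0$. Convexity and \eqref{eq:sym} give
\[
H(\tau^{\alpha_j}\zeta_j)\le\frac1\nu\sum_{i=1}^\nu H\big(\nu c_{ji}(\tau)\zeta(2^{-i}\tau)\big)=O(\tau^\beta).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:analytic}
Assume (A). Let $u\in\partial f(z)$ and $w:=w(u)$. Then the cones of the chain at $(z,u)$ are polyhedral, and every critical order is an even integer.

More precisely, every critical order is a nonempty product of even integers, attached to distinct non-affine members of the list $\scp{w,\Gamma},g_1,\dots,g_l$. A factor attached to a polynomial is at most the degree of that polynomial.
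\end{proposition}
\begin{proof}
(a) \emph{Notation.} Let $\bar y=T(z,f(z))$. Choose $\bar x$ in the relative interior of the nonempty convex set $\{x\in\X\mid\bar y-\Gamma(x)\in C\}$, and put
\[
S:=\{\zeta=(x,y)\in\R^{m+q}\mid\bar x+x\in\X,\ \bar y+y-\Gamma(\bar x+x)\in C\}.
\]
This set is closed and convex. Let $\pi\zeta$ consist of the first $n$ coordinates of $T^{-1}y$, and let $\omega\zeta:=\scp{w,y}$. These two linear maps together determine $y$. We have $\omega\ge0$ on $S$ and
\[
h(\xi)=\min\{\omega\zeta\mid\zeta\in S,\ \pi\zeta=\xi\}\qquad(\xi\in\dom h).
\]
The set $S$ is given by inequalities $G\le0$ with convex analytic functions $G$. The \emph{main} constraints are
\[
\scp{w,\Gamma(\bar x+x)-\bar y-y}\quad\text{and}\quad g_j(\bar x+x)\quad(j=1,\dots,l).
\]
The \emph{auxiliary} constraints are $\scp{a_i,\Gamma(\bar x+x)-\bar y-y}$ for $i\in I$. The first main constraint is redundant, because $w\in C^+$, but it will be needed in (e).

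Call $G$ active if $G(0)=0$. In that case write $G=\ell_G+H_G$, where $\ell_G$ is the derivative at $0$ and $H_G\ge0$. Let $o_G(\zeta)\in\{2,4,\dots\}\cup\{\infty\}$ be the order of vanishing of $s\mapsto H_G(s\zeta)$ at $0$. If it is infinite, this function is identically zero. By convexity the sets $\{o_G\ge d\}$ are linear subspaces. They are nested, so $o_G$ takes finitely many values.

A \emph{scheme} consists of vectors $\zeta_1,\dots,\zeta_\nu\in\R^{m+q}$, with $\nu\le m+q$, and exponents $0<\alpha_1<\dots<\alpha_\nu$. For a linear map $\ell$, let $i(\ell)$ be the first index $j$ with $\ell\zeta_j\ne0$. If there is none, put $i(\ell)=\infty$ and $\alpha_\infty=\infty$. The scheme is \emph{admissible} if every active $G$ satisfies
\begin{gather}
\ell_G\zeta_{i(\ell_G)}<0\quad\text{if }i(\ell_G)<\infty,\label{eq:sign}\\
\alpha_{i(\ell_G)}\le o_G(\zeta_j)\,\alpha_j\quad(j=1,\dots,\nu).\label{eq:exp}
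\end{gather}
We abbreviate $b:=i(\pi)$ and $b':=i(\omega)$.

(b) \emph{From directions to schemes.} Let $p$ be rational, $\xi\ne0$ and $d^pf(\xi)<\infty$. We claim that there is an admissible scheme for which $\pi\zeta_b$ is a positive multiple of $\xi$ and $\alpha_{b'}\ge p\alpha_b$, with equality if $d^pf(\xi)>0$.

There are $t_i\searrow0$, $\xi_i\to\xi$ and $\zeta^i\in S$ with $\pi\zeta^i=t_i\xi_i$ and $\omega\zeta^i\le ct_i^p$ for a constant $c$. As $\X$ is compact, we may assume that $\zeta^i\to\zeta^\infty=(x^\infty,0)\in S$. By the choice of $\bar x$, we have $-\theta\zeta^\infty\in S$ for some $\theta>0$. Replace $\zeta^i$ by the convex combination $\frac\theta{1+\theta}(\zeta^i-\zeta^\infty)$ of $\zeta^i$ and $-\theta\zeta^\infty$, and rescale $t_i$ and $c$. We may thus assume that $\zeta^i\to0$.

So $(0,\xi,0)$ lies in the closure of the semianalytic set
\[
\{(t,\xi',\zeta)\mid t>0,\ \zeta\in S,\ \pi\zeta=t\xi',\ \omega\zeta\le ct^p\}.
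\]
Curve selection gives an analytic arc $(t(\tau),\xi'(\tau),\zeta(\tau))$ that starts at this point and runs in the set. Let $\zeta_1,\dots,\zeta_\nu$ be those Taylor coefficients of $\zeta(\tau)$ that are not linear combinations of earlier ones, and let $\alpha_j$ be their degrees. Then
\[
\zeta(\tau)=\sum_j\tau^{\alpha_j}(1+O(\tau))\zeta_j .
\]
For active $G$ we have $0\le H_G(\zeta(\tau))\le-\ell_G\zeta(\tau)$. This gives \eqref{eq:sign}. Lemma \ref{lem:split} gives \eqref{eq:exp}, where we take $\beta=\alpha_{i(\ell_G)}$ if this is finite and arbitrary $\beta$ otherwise.

Comparing leading terms in $\pi\zeta(\tau)=t(\tau)\xi'(\tau)$ shows that $t(\tau)$ has order $\alpha_b$ and that $\pi\zeta_b$ is a positive multiple of $\xi$. From $0\le\omega\zeta(\tau)\le ct(\tau)^p$ we get $\alpha_{b'}\ge p\alpha_b$. If $d^pf(\xi)>0$, then $\omega\zeta(\tau)\ge h(t(\tau)\xi'(\tau))\ge c't(\tau)^p$ for some $c'>0$ and small $\tau$, so equality holds.

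(c) \emph{From schemes to directions.} For a scheme satisfying \eqref{eq:sign}, put
\[
\hat\zeta(\tau):=\lambda\sum_j\tau^{\alpha_j}\zeta_j,\qquad 0<\lambda\le1 .
\]
By convexity, $H_G(\hat\zeta(\tau))\le\frac1\nu\sum_jH_G(\nu\lambda\tau^{\alpha_j}\zeta_j)$. Since $o_G\ge2$, we obtain for active $G$ and small $\tau$
\begin{equation}\label{eq:est}
G(\hat\zeta(\tau))\le-c_1\lambda\,\tau^{\alpha_{i(\ell_G)}}+c_2\lambda^2\sum_j\tau^{o_G(\zeta_j)\alpha_j}.
\end{equation}
Here $\tau^\infty=0$, and $c_1,c_2>0$ do not depend on $\lambda$ or $\tau$. Fix $\lambda\le c_1/(\nu c_2)$. Then the first term absorbs all summands for which \eqref{eq:exp} holds. Inactive constraints hold for small $\tau$ by continuity.

If the scheme is admissible, it follows that $\hat\zeta(\tau)\in S$ for small $\tau$. For $b<\infty$ we have
\[
\pi\hat\zeta(\tau)=\lambda\tau^{\alpha_b}(\pi\zeta_b+o(1)),\qquad\omega\hat\zeta(\tau)=O(\tau^{\alpha_{b'}}).
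\]
Hence $d^pf(\pi\zeta_b)<\infty$ whenever $\alpha_{b'}\ge p\alpha_b$.

(d) \emph{The cones.} Let $p$ be rational. By (b) and (c), $\dom d^pf\setminus\{0\}$ is the set of vectors $\pi\zeta_b$ arising from admissible schemes with $b<\infty$ and $\alpha_{b'}\ge p\alpha_b$. Call the list of numbers $\nu,b,b',i(\ell_G),o_G(\zeta_j)$ the type of $(\zeta_1,\dots,\zeta_\nu)$. There are finitely many types, and the existence of suitable exponents depends only on the type. The tuples of a given type that satisfy \eqref{eq:sign} form a finite Boolean combination of linear half-spaces.

It follows that $\cl\dom d^pf$ is a finite union of polyhedral cones. Being convex, it is a polyhedral cone. Each $M_j$ equals $\cl\dom d^pf$ for a rational $p\in(p_j,p_{j+1})$.

(e) \emph{The orders.} Let $p$ be critical. It is rational by Theorem \ref{thm:tame}, and there is $\xi$ with $0<d^pf(\xi)<\infty$. Take a scheme as in (b), so that $\alpha_{b'}=p\alpha_b$. Draw an arrow $j\to i(\ell_G)$ whenever $G$ is an active \emph{main} constraint and
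\[
\alpha_{i(\ell_G)}=o_G(\zeta_j)\,\alpha_j<\infty .
\]
Arrows increase the index. Let $J$ be the set of indices reachable from $b$, including $b$ itself. We claim that $b'\in J$.

Suppose not. Multiply the exponents $\alpha_j$ with $j\notin J$ by $1+\theta$. For small $\theta>0$ the exponents remain increasing, and the strict inequalities in \eqref{eq:exp} survive. An equality in \eqref{eq:exp} can turn into a violation only if its sides are finite, $j\in J$ and $i(\ell_G)\notin J$. In that case $G$ is auxiliary, by the definition of $J$, and $o_G(\zeta_j)\alpha_j\ge2\alpha_b$. Form $\hat\zeta(\tau)=(\hat x,\hat y)$ with the new exponents. By \eqref{eq:est}, it satisfies all main constraints and violates the auxiliary ones by at most $O(\tau^{2\alpha_b})$.

Thus $\bar x+\hat x\in\X$, and $\hat c:=\bar y+\hat y-\Gamma(\bar x+\hat x)$ satisfies $\scp{w,\hat c}\ge0$. The linear system
\[
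\scp{a_i,c}\ge0\quad(i\in I),\qquad\scp{w,c}\le\scp{w,\hat c}
\]
has the solution $c=0$, and $\hat c$ violates it by $O(\tau^{2\alpha_b})$. Hoffman's theorem \cite{Hoffman} bounds the distance to the solution set of a solvable linear system by a multiple of the violation, with a constant depending only on the matrix. So there is a solution $c$ with $\norm{c-\hat c}=O(\tau^{2\alpha_b})$. The point $\tilde\zeta:=(\hat x,\hat y+c-\hat c)$ lies in $S$ and satisfies
\[
\pi\tilde\zeta=\lambda\tau^{\alpha_b}(\pi\zeta_b+o(1)),\qquad
\omega\tilde\zeta\le\omega\hat\zeta(\tau)=O(\tau^{(1+\theta)p\alpha_b}).
\]
This gives $d^pf(\pi\zeta_b)=0$, contrary to $d^pf(\xi)>0$.

Hence there is a path from $b$ to $b'$, and it is nonempty because $p>1$. The order $p=\alpha_{b'}/\alpha_b$ is the product of the even numbers $o_G(\zeta_j)$ along this path. The constraints on the path are distinct, since each constraint determines the head of its arrow. Finally, a finite value of $o_G$ requires $G$ to be non-affine, and it is at most $\deg G$ if $G$ is a polynomial.
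\end{proof}

\subsection{The Duality Theorem}

We can now state the extension of the main theorem of \cite{Heyde}.

\begin{theorem}\label{thm:main}
Let $F^*$ be a $K$-maximal exposed face of $\D$ and let $F=\widehat\Psi(F^*)$.

(i) For all $y\in F$, $v\in F^*$ and $1<p<\infty$,
\[
\ind^{p^*}_\D(v|y)=\big[\Ind^p_\P(y|v)\big]^\circ,\qquad \ind^p_\P(y|v)=\big[\Ind^{p^*}_\D(v|y)\big]^\circ .
\]
Epi-differentiability of $f$ of order $p$ at the corresponding pair is necessary and sufficient for
\begin{equation}\label{eq:mainpolar}
\Ind^{p^*}_\D(v|y)=\big[\Ind^p_\P(y|v)\big]^\circ .
\end{equation}

(ii) For all $y\in\ri F$ and $v\in\ri F^*$,
\[
\dim F+\dim F^*+\mu(y|v)=q-1 .
\]
The numbers $\rho_p(F):=\rank\ind^p_\P(y|v)$ do not depend on the choice of such $y$ and $v$, and $\sum_p\rho_p(F)\le\mu(y|v)$.

(iii) If $\P$ is tame, then \eqref{eq:mainpolar} holds for all $y\in F$, $v\in F^*$ and $p$, the indicatrices at $(y,v)$ form a chain, and
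\begin{equation}\label{eq:maindim}
\dim F+\dim F^*+\sum_{1<p<\infty}\rho_p(F)=q-1 .
\end{equation}
The critical orders belong to a finite set that does not depend on the face. Every chain in $\R^{q-1}$ with semialgebraic sets and rational orders occurs for some semialgebraic problem.

(iv) If (A) holds, then $\P$ is tame, all its critical orders are even integers, and all cones of its chains are polyhedral. Conversely, any even integers $2\le p_1<\dots<p_s$ and polyhedral cones $M_0\supsetneq\dots\supsetneq M_s$ in $\R^{q-1}$ are the orders and cones of a chain of some problem satisfying (A).
\end{theorem}
\begin{proof}
Part (i) is Proposition \ref{prop:polar}. Part (ii) follows from Theorem \ref{thm:mass} and Proposition \ref{prop:ranks}. The direct assertions of (iii) and (iv) follow from Theorem \ref{thm:tame} and Proposition \ref{prop:analytic}, together with (i) and (ii).

For the converses take $T$ to be the identity and $C=K$. In (iii), let $\Gamma$ be the identity and $\X=\epi f$, with $f$ from Proposition \ref{prop:realize}.

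In (iv), let $\sigma_j(z)$ be the distance from $z$ to $M_j$ in the maximum norm. Consider the polytope and the $K$-convex objective
\begin{gather*}
\X=\{(z,t_0,\dots,t_s)\mid\norm z_\infty\le1,\ \sigma_j(z)\le t_j\le1\text{ for }j=0,\dots,s\},\\
\Gamma(z,t_0,\dots,t_s)=\Big(z,\ t_0+\sum_{j=1}^st_j^{p_j}\Big).
\end{gather*}
Then (A) holds, and $f=\sigma_0+\sum_{j\ge1}\sigma_j^{p_j}$ near $0$. At $(0,0)$ we find $L=M_s$, $L^*=M_0^\circ$ and $d^{p_j}f=p_j\sigma_j^{p_j}+\delta_{M_{j-1}}$. So $\Ind^{p_j}f$ has closed conic hull $M_{j-1}$ and recession cone $M_j$. By Proposition \ref{prop:ranks}(i) there is no other critical order.
\end{proof}

The polarity relation of \cite{Heyde} is the sufficiency statement in (i) for $p=2$. If $\P$ is polyhedral, then $h$ agrees near $0$ with a sublinear function. In that case no order is critical, and \eqref{eq:maindim} reduces to \eqref{eq:lin}. Example \ref{ex:diffuse} shows that tameness cannot be omitted in \eqref{eq:maindim}.

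\begin{remark}
For tame $\P$, $y\in\ri F$ and $v\in\ri F^*$, the chain also gives a formula in integers. Summing $\dim M_{j-1}-\dim M_j$ over $j$ yields
\[
\dim F+\dim F^*+\sum_p\big(\dim\Ind^p_\P(y|v)-\dim\rec\Ind^p_\P(y|v)\big)=q-1 .
\]
At an arbitrary complementary pair, for instance at a point of a non-exposed face, Theorems \ref{thm:mass} and \ref{thm:tame} give the dimension formulas of (ii) and (iii) with $\sdim L$ and $\sdim L^*$ in place of $\dim F$ and $\dim F^*$, and with the ranks taken at that pair.
\end{remark}

\begin{example}
Assume (A), and let $\Gamma$ and all $g_j$ be polynomials of degree at most two. By Proposition \ref{prop:analytic}, all critical orders of $\P$ are powers of two. If the $g_j$ are affine, only $p=2$ can be critical. So for convex quadratic objectives on a polytope, Heyde's indicatrix alone closes the dimension gap at every face:
\[
\dim F+\dim F^*+\rank\Ind^2_\P(y|v)=q-1\qquad(y\in\ri F,\ v\in\ri F^*).
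\]
\end{example}

\begin{example}
The products in Proposition \ref{prop:analytic} do occur. We use a tower of constraints familiar from the theory of error bounds, see \cite{BLY,EB}. Let $d_1,\dots,d_m\ge2$ be even and $p=d_1\cdots d_m$. Take $C=\R^2_+$, $T(z,r)=(r+z,r-z)$ and
\begin{gather*}
\X=\{x\in[-1,1]^m\mid x_i^{d_i}\le x_{i+1}\text{ for }i<m\},\\
\Gamma(x)=(x_m^{d_m}+x_1,\ x_m^{d_m}-x_1).
\end{gather*}
Then $f(z)=\min_{|x_1|\le1}(|z-x_1|+x_1^p)$, which equals $z^p$ near $0$. The faces $F=\{0\}$ and $F^*=\{0\}$ correspond to each other, and $p$ is the only critical order. The indicatrices are the mutually polar intervals
\[
\Ind^p_\P(0|0)=[-p^{-1/p},p^{-1/p}],\qquad\Ind^{p^*}_\D(0|0)=[-p^{1/p},p^{1/p}].
\]
Their rank is $1$, which is the dimension missing from \eqref{eq:lin}.
\end{example}

\end{document}
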